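# Coupled Generation across Tokenizers Can Cost a Forward Pass per Character

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled token generation compares language models under a shared source of randomness. When the models share a tokenizer, it needs no additional forward passes. For different tokenizers, Corvelo Benz et al. suggest converting the models to the character level, which takes up to one pass per character instead of one per token. We show that, in the worst case, no sampler can avoid this cost if it preserves its model's output distribution and sees the model only through next-token probabilities.

For every $r\ge2$, $\varepsilon>0$ and large $L$, we construct $r$ byte-pair encodings and a family of models that produce at least $L$ characters per token. Their responses have $N$ characters, where $N=\exp(O(L^2\log L))$ suffices. If each sampler makes $Q$ passes in expectation, then on some instance the average probability that two outputs coincide is at most $\frac{r}{r-1}\frac QN+\varepsilon$. This holds although the models define the same distribution over strings and generate only canonical tokenizations. Character-level coupling attains $\frac QN-\frac1L$. For some pair of models and a worst-case score hidden from the samplers, our bound also limits the fraction of samples that coupling saves. For responses of just two tokens, we prove worst-case bounds of $\Omega(\sqrt N)$ passes with two tokenizers and $\Omega(N/\log N)$ passes with $O(\log N)$ tokenizers.

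## 1 Introduction

Language models sample their responses, so a comparison between two of them mixes differences in quality with differences in luck. Corvelo Benz et al. [1] control for luck by giving the models' samplers the same noise. They report that this saves up to 75% of the samples needed on standard benchmarks, and they stress that it adds no computation.

Their method requires a common vocabulary. To lift this requirement, they propose to convert each model into a character-level model and couple the results [1, Section 6]. This gives up the main computational benefit of tokenization, since the models now advance one character at a time. One may hope for a cheaper method. After all, an evaluator only needs the outputs to agree and has no use for character-level probabilities.

A stylized example shows the obstacle. Suppose that two models generate exactly the same distribution over text. Each response ends with a pair $(x,y)$, drawn uniformly from a hidden perfect matching between two sets of size $n$. Since a tokenizer looks ahead before it cuts, the first token can determine $x$ for one model and $y$ for the other. Both first tokens are then uniform, whatever the matching is. Under token-by-token generation, the models commit to $x$ and $y$ before learning anything about the matching. For a random matching they agree with probability $1/n$, as they would without shared noise. We ask how many additional passes are needed to repair this.

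**Our contributions.** We prove lower bounds for all exact samplers with black-box access to next-token probabilities. The samplers may know every tokenizer, look ahead, backtrack and compute without limit. The tokenizers are byte-pair encodings (BPE) that we construct over a four-letter alphabet.

- For two-token responses of $N$ characters and two tokenizers, constant agreement requires the product of the two pass limits to be $\Omega(N)$. With $O(\log N)$ tokenizers, some sampler needs $\Omega(N/\log N)$ passes (Theorem 3).
- For sufficiently long responses and $r$ tokenizers, average pairwise agreement $\alpha$ requires $(r-1)(\alpha-\varepsilon)N$ expected passes in total (Theorem 4). Character-level coupling needs about $r\alpha N$. It is therefore optimal in the worst case up to a factor that is essentially two for two models and approaches one for many.

**Related work.** Vieira et al. [2] convert token-level models to character-level models. Phan et al. [3] and Hayase et al. [4] do so with a constant number of passes per byte, exactly so for models that generate only canonical tokenizations. Our upper bound follows from their approach. Our lower bounds also cover samplers that never compute a character-level probability.

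Coupling without communication is also known as correlated sampling. For distributions at total variation distance $\delta$, the optimal worst-case disagreement is $2\delta/(1+\delta)$ [5, 6]. This vanishes in our setting, where $\delta=0$. Bun et al. [7] show that correlated sampling of implicitly given distributions is intractable under a cryptographic assumption. Lee [8] proves lower bounds, including for identical distributions, when only samples are available. Our samplers see exact probabilities and can agree perfectly with $N$ passes, so these results do not determine their cost.

Berglund and van der Merwe [9] study how far BPE must look ahead, which is the effect our tokenizers exploit. The proof of Theorem 3 is a birthday argument. The proof of Theorem 4 is inspired by cut-and-paste arguments in communication complexity [10].

## 2 A Query Model for Coupled Generation across Tokenizers

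We fix a prompt and consider responses of a known length $N$ over an alphabet $\Sigma$. A BPE tokenizer $\tau$ [11] maps each string to a token sequence, its *canonical tokenization* (see Appendix A). A distribution $P$ on $\Sigma^N$ defines the *canonical model* that generates $\tau(S)$ with $S\sim P$. Canonical models with the same $P$ are *equivalent*.

A *forward pass*, or query, takes any token sequence and returns the exact distribution of the next token. It returns a fixed symbol if that distribution is undefined. Every query costs one pass, even if its prefixes have not been queried.

We consider $r$ equivalent models with tokenizers $\tau_1,\dots,\tau_r$. *Sampler* $i$ reads a shared seed $U$, queries model $i$ adaptively and outputs a string $S_i$. It is deterministic given $U$, which may include private randomness for each sampler. It may know all the tokenizers, the other samplers and the family from which $P$ is taken. It sees neither the answers of the other models nor the score used for evaluation.

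A sampler is *exact* if $S_i\sim P$. Our lower bounds require exactness and the pass budgets only on a finite family of distributions. We write
$$\alpha_{ii'}(P)=\Pr[S_i=S_{i'}],\qquad \bar\alpha(P)=\binom r2^{-1}\sum_{i<i'}\alpha_{ii'}(P).$$
With a common tokenizer, the method of [1] achieves $\bar\alpha(P)=1$ using one pass per token.

As in [1], we measure sample efficiency by the variance of the score difference. Agreement limits how much this variance can fall. All proofs are in Appendix B.

**Proposition 1.** *For any two exact samplers $i,i'$ and any $P$, there is a score $f:\Sigma^N\to\{0,1\}$ such that, for independent $S,S'\sim P$,*
$$\operatorname{Var}[f(S_i)-f(S_{i'})]\ \ge\ \frac{1-\alpha_{ii'}(P)}2\ \ge\ \bigl(1-\alpha_{ii'}(P)\bigr)\operatorname{Var}[f(S)-f(S')].$$

On this score, coupling saves at most a fraction $\alpha_{ii'}(P)$ of the samples. Our point of comparison is character-level coupling, applied with probability $\gamma$. Its guarantee is essentially known [3, 4].

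**Proposition 2.** *For any BPE tokenizers and $\gamma\in[0,1]$, there are exact samplers with the following properties on equivalent canonical models whose responses have at most $K$ tokens. Each makes at most $\gamma N+(1-\gamma)K$ passes in expectation. All outputs coincide with probability at least $\gamma$. Every score difference has $1-\gamma$ times its variance under independent generation.*

## 3 Evaluation based on short responses

We first show that the example of Section 1 can be realized with BPE, and that a few additional passes do not help.

**Theorem 3.** *In each of the following cases, there are BPE tokenizers over four letters and a finite family of distributions whose responses have $N$ characters and two tokens under every tokenizer.*

*(a) For every $n\ge2$, there are two tokenizers with $N=n+O(\log n)$ such that the following holds. If two exact samplers never exceed $Q_1$ and $Q_2$ passes, where $Q_1+Q_2\le n-2$, then some $P$ in the family has*
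$$\alpha_{12}(P)\le\frac{Q_1Q_2}{n-Q_1-Q_2}.$$

*(b) For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, there are $r=O(\varepsilon^{-1}\log n)$ tokenizers, with vocabularies of size $n^{O(r)}$ and $N=(1+o(1))n$, such that the following holds. If the samplers are exact and none ever exceeds $N/(3\log_2N)$ passes, then some $P$ in the family has $\bar\alpha(P)\le\varepsilon$.*

With one pass per token, part (a) bounds the agreement by $4/(n-4)$. Hence, across tokenizers, no method without overhead can guarantee any fixed saving.

The family in part (a) cannot yield more than a square root. Let the seed order the possible first tokens of each model at random. After each sampler has queried its first $t$ of them, both know every response whose first tokens are on both lists. Such a response exists with probability at least $1-e^{-t^2/n}$. The samplers can output the first one found, which is uniform by symmetry. They therefore agree after $O(\sqrt n)$ expected passes, far fewer than one per character.

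## 4 Evaluation based on long responses

Our main result shows that such a shortcut does not exist in general, even for two tokenizers.

**Theorem 4.** *Fix $r\ge2$ and $\varepsilon\in(0,1)$. For every sufficiently large integer $L$, there are $r$ BPE tokenizers over four letters, with vocabularies of size $L^{O(1)}$, and integers $\beta=O(L)$ and $N_0=\exp(O(L^2\log L))$ with the following property.*

*For every multiple $N\ge N_0$ of $\beta$, there is a finite family of distributions on strings of length $N$ whose responses have at most $N/L$ tokens under every tokenizer. If the samplers are exact and sampler $i$ makes at most $Q_i$ passes in expectation on each member, then some member $P$ has*
$$\bar\alpha(P)\ \le\ \frac{Q_1+\dots+Q_r}{(r-1)N}+\varepsilon .$$
*The implied constants depend only on $r$ and $\varepsilon$.*

Suppose that all samplers have the same budget $Q\in[N/L,N]$. By Proposition 2 and Theorem 4, the best agreement $\alpha^*$ that they can guarantee on this family satisfies
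$$\frac QN-\frac1L\ \le\ \alpha^*\ \le\ \frac r{r-1}\cdot\frac QN+\varepsilon .$$
For example, by Proposition 1, guaranteeing a 75% saving for two models takes at least $(3/4-\varepsilon)N$ passes per pair of responses. Independent generation takes at most $2N/L$.

In the proof, a response consists of many blocks. Each tokenizer can cut a block in $n$ ways, which we call *lanes*, and only the end of the block determines the lane. Querying every lane costs about one pass per character.

If two samplers each leave one lane unexamined, probability mass can be hidden in those lanes. This lets us splice two block distributions into one that looks like the first to one sampler and like the second to the other. The samplers then output different blocks without noticing.

The distribution must be chosen before the seed, so a suitable splice is rare. However, two outputs can differ for the first time only once. The expected number of blocks that admit such a splice is therefore bounded independently of $N$. Almost everywhere else along a common output, one of the two samplers must examine all its lanes.

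## 5 Discussion and Limitations

**Model assumptions.** The bounds concern black-box samplers and worst-case models. They do not cover samplers that inspect network weights or exchange probabilities. Proposition 1 does not cover samplers tailored to a known score. Exactness is inessential in Theorem 4: if each output distribution is within total variation distance $\xi$ of $P$, the bound grows by at most $r\xi/2$.

**Practical considerations.** Our tokenizers are designed for the proofs, and we report no experiments. Tokenizers trained on natural text may allow cheaper coupling. Our results show that any such guarantee must use more than BPE, canonicity and similarity of the models.

**Open questions.** The threshold $N_0$ in Theorem 4 is very large, and we do not know whether a length polynomial in $L$ suffices. We also leave open the factor $r/(r-1)$ between the two bounds.

## 6 Conclusions

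The absence of overhead in coupled token generation depends on a shared tokenizer. Without one, equivalent models can force the samplers to query at a constant fraction of all character positions of a long response. In this worst case, the character-level route suggested in [1] is essentially the best available.

## Appendix A. Construction of the Tokenizers

A BPE tokenizer is an ordered list of merges $(t,t')$, where $t$ and $t'$ are characters or results of earlier merges. It splits a string into characters and processes the list in order. Each merge replaces adjacent tokens $t,t'$ by the token $tt'$, from left to right, until no such pair remains.

Let $\Sigma=\{\mathtt a,\mathtt 0,\mathtt 1,\#\}$, and let $Z_1,\dots,Z_h$ be finite sets. Choose distinct *markers* $\langle0\rangle$ and $\langle j,z\rangle$ for $j\in[h]$ and $z\in Z_j$. Each consists of $\#$ followed by $\ell-1$ bits, where $\ell=1+\lceil\log_2(1+\sum_j|Z_j|)\rceil$. The *block* $(z_1,\dots,z_h)$ is the string
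$$\langle0\rangle\,\mathtt a^n\,\langle1,z_1\rangle\,\mathtt a^n\cdots\mathtt a^n\,\langle h,z_h\rangle ,$$
which has $hn+(h+1)\ell$ characters.

**Lemma 5.** *For every $g:Z_h\to[n]$, there is a BPE tokenizer with $O((n^2+\ell)\sum_j|Z_j|)$ merges that, in any concatenation of blocks, cuts each block into the $h+1$ tokens*
$$\langle0\rangle\mathtt a^{n-x},\quad \mathtt a^x\langle1,z_1\rangle\mathtt a^{n-x},\quad\dots,\quad \mathtt a^x\langle h-1,z_{h-1}\rangle\mathtt a^{n-x},\quad\mathtt a^x\langle h,z_h\rangle,$$
*where $x=g(z_h)$.*

The first token thus reveals the lane $g(z_h)$, and the others reveal $z_1,\dots,z_h$ in order.

*Proof.* List the following merges.

1. Merge each proper nonempty prefix of a marker with its next bit, in order of length.
2. For each $z\in Z_h$, merge $(\mathtt a,\ \mathtt a^{i-1}\langle h,z\rangle)$ for $i=1,\dots,g(z)$.
3. For $j=h-1,\dots,1$ and each $z\in Z_j$, first merge $(\langle j,z\rangle\mathtt a^{i-1},\ \mathtt a)$ for $i=1,\dots,n-1$. Then, for each $y\in[n]$, merge $(\mathtt a,\ \mathtt a^{i-1}\langle j,z\rangle\mathtt a^{n-y})$ for $i=1,\dots,y$.
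4. Merge $(\langle0\rangle\mathtt a^{i-1},\ \mathtt a)$ for $i=1,\dots,n-1$.

After step 1, each marker is one token and no $\mathtt a$ has been merged. In step 2, the last marker of a block absorbs $x$ letters on its left. Suppose that marker $j+1$ has absorbed $x$ letters on its left. Marker $j$ then absorbs the remaining $n-x$ letters of that run. If $j\ge1$, only the merges with $y=x$ apply to the result, so it absorbs $x$ letters on its left. The claim follows by downward induction. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Choose the values of $f$ as independent fair bits. The expectation of $\Pr[f(S_i)\ne f(S_{i'})]$ is then $(1-\alpha_{ii'}(P))/2$, so some $f$ attains at least this value. By exactness the score difference has mean zero, so this probability is its variance. Finally, $\operatorname{Var}[f(S)-f(S')]=2\operatorname{Var}[f(S)]\le1/2$. ∎

### B.2 Proof of Proposition 2

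For BPE, every prefix of a canonical token sequence is canonical [12, Theorem 2]. Let $\sigma$ be a string of length $i<N$, let $c$ be a character, and put $w_j=\tau(\sigma_1\cdots\sigma_j)$ for $0\le j\le i$. Write $\sqsupseteq$ for "begins with". Splitting according to where the token containing character $i+1$ starts gives
$$\Pr[S\sqsupseteq\sigma c]=\sum_{j=0}^{i}\Pr[\tau(S)\sqsupseteq w_j]\cdot\Pr[\text{next token}\sqsupseteq\sigma_{j+1}\cdots\sigma_ic\mid\tau(S)\sqsupseteq w_j],$$
where terms whose first factor is zero are omitted. Every prefix of $w_j$ is some $w_{j'}$, so the answers to $w_0,\dots,w_i$ determine the right-hand side. Each character therefore needs one new pass.

The samplers toss a shared coin. With probability $\gamma$, they apply the Gumbel-max rule with shared noise to these next-character distributions, which depend only on $P$. Otherwise they generate token by token, using independent parts of the seed. Both branches are exact, and the score difference has mean zero in each. All claims follow. ∎

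### B.3 Proof of Theorem 3

Apply Lemma 5 with $h=1$, $Z_1=[n]^r$ and, for tokenizer $i$, $g(x)=x_i$. Then $N=n+O(r\log n)$. The family consists of the uniform distributions on sets $W\subset[n]^r$ of $n$ points in which every coordinate takes every value once. Draw $W$ uniformly and independently of $U$.

The empty query returns the uniform distribution on lanes. A query of lane $y$ by sampler $i$ reveals the point $x\in W$ with $x_i=y$. No other query is informative.

An exact sampler that makes at most $n-2$ queries almost surely outputs a point that it has revealed. Indeed, the family is finite, so for almost every seed the output lies in $W$ for every $W$. Any unrevealed point is absent from some $W$ that is consistent with the answers.

Let $J$ be a set of at least two samplers with $\sum_{i\in J}Q_i\le n-2$. We claim that
$$\Pr[\text{all outputs in }J\text{ coincide}]\le\frac{\prod_{i\in J}Q_i}{\bigl(n-\sum_{i\in J}Q_i\bigr)^{|J|-1}}.\tag{1}$$
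If the outputs coincide, each $i\in J$ first reveals the common point at some query $s_i\le Q_i$. Fix $(s_i)_{i\in J}$, and condition on $U$ and on the first $s_i-1$ answers of each sampler in $J$. This reveals $m\le\sum_{i\in J}Q_i$ points and determines the lane that each sampler queries next. The other $n-m$ points are matched uniformly on the unused values. Hence one of them lies in all these lanes with probability at most $(n-m)^{-(|J|-1)}$. A union bound over $(s_i)$ proves (1).

Part (a) follows by taking $r=2$ and choosing a set $W$ that is no better than average.

For part (b), let $t=\lceil\log_2n\rceil$ and $r=1+\lceil2t/\varepsilon\rceil$. For large $n$, each budget is at most $n/(2t)$. By (1), the probability that some $t$ outputs coincide is at most
$$\binom rt\frac n2\,t^{-t}\le\frac n2\Bigl(\frac{er}{t^2}\Bigr)^t\le\frac1n,$$
since $er/t^2\le1/4$ for large $n$. Otherwise each output coincides with fewer than $t$ others. The average of $\bar\alpha$ over $W$ is therefore at most $t/(r-1)+1/n\le\varepsilon$. ∎

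### B.4 Proof of Theorem 4

**Parameters.** Set
$$k=\lceil4r/\varepsilon\rceil,\quad n=2L,\quad q=2rk^2n,\quad M=2q+n^2+1,\quad R=M(2q+1)^2,\quad D=kqR+1 .$$
A block is a tuple $(c_1,\dots,c_k,d,x)$ with symbols $c_j\in[M]\times[R]$, $d\in[D]$ and $x\in[n]^r$. We call $j$ the *level* of $c_j$.

Let $\tau_i$ be given by Lemma 5 with $h=k+2$ and $g(x)=x_i$. Since $\ell=O(\log n)$, for large $L$ a block has $k+3$ tokens and $\beta$ characters, where
$$(k+2)n\le\beta\le(k+3)n.$$
A response consists of $T$ blocks. It has $N=T\beta$ characters and at most $N/L$ tokens. We may assume that $\sum_iQ_i\le(r-1)N$, as the theorem is trivial otherwise. Then
$$\sum_iQ_i\le2rknT=qT/k.\tag{2}$$

**Models and queries.** A *history* $v$ is a sequence of fewer than $T$ blocks. We specify $P$ by giving, for each $v$, a distribution $p_v$ of the next block. Every $p_v$ will have full support, so the set of queries with a defined answer does not depend on $P$.

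Each such query consists of the tokens of a history $v$ followed by at most $k+2$ tokens of the next block. We call it a query *at* $v$. Its answer depends only on $p_v$. For sampler $i$, it asks for one of the following:

1. the law of $x_i$;
2. the law of $c_j$ given $x_i,c_1,\dots,c_{j-1}$, in which case it *opens* lane $x_i$ at level $j$;
3. the law of $d$ given $x_i,c_1,\dots,c_k$;
4. the law of $x$ given $x_i,c_1,\dots,c_k,d$.

A query *mentions* the values on which it conditions.

**Plain distributions.** Let $w=(1-1/k)/M$ and $\lambda=1/(kMR)$. For $H\in[R]^{k\times M}$, the *plain* distribution $p^H$ makes $c_1,\dots,c_k,d,x$ independent, with $d$ and $x$ uniform and
$$\Pr[c_j=(u,\rho)]=\lambda+w\,\mathbf 1\{\rho=H_{ju}\}.$$
The $M$ symbols $(u,H_{ju})$ are *heavy* at level $j$. The other symbols have total probability at most $1/k$.

**Lemma 6 (splicing).** *Let $i\ne i'$, and let $H,H'$ differ exactly in entry $(j,u)$. Put $e=(u,H_{ju})$ and $e'=(u,H'_{ju})$. Let $y,y'\in[n]$, and let $I,I'\subset[D]$ have size at most $q$. Let $B$ consist of $n^2$ symbols that are heavy at level $j$ under both $H$ and $H'$. Then there is a block distribution $p$ with full support such that:*

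*(i) $p$ and $p^H$ give the same answer to every query of sampler $i$ that does not open lane $y$ at level $j$, mentions no $c_j\in B\cup\{e'\}$, and mentions no $d\notin I$;*

*(ii) $p$ and $p^{H'}$ give the same answer to every query of sampler $i'$ that does not open lane $y'$ at level $j$, mentions no $c_j\in B\cup\{e\}$, and mentions no $d\notin I'$.*

*Proof.* For $s\in[n]$, define
$$\mu(s)=\frac{\lambda/n+w\,\mathbf 1\{s=y'\}}{w+\lambda},\qquad \nu_d(s)=\begin{cases}1/n&d\in I,\\[1mm] \dfrac{D\mu(s)-|I|/n}{D-|I|}&d\notin I.\end{cases}$$
Since $w+\lambda\le1/M$, we have $D\mu(s)\ge D/(kRn)>q/n$. Hence each $\nu_d$ is a distribution with full support, and $\frac1D\sum_d\nu_d=\mu$. Define $\nu'_d$ in the same way, with $y$ and $I'$ in place of $y'$ and $I$.

Under $p$, let $(c_j,d,x_i,x_{i'})$ take the value $(c,d,s,s')$ with probability
$$\begin{cases}(w+\lambda)\,\nu_d(s')/(Dn)&c=e,\\ (w+\lambda)\,\nu'_d(s)/(Dn)&c=e',\\ \bigl(w+\lambda-w\,\mathbf 1\{s=y,\ s'=y'\}\bigr)/(Dn^2)&c\in B.\end{cases}$$
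For all other $c$, use the probability under $p^H$, which equals that under $p^{H'}$. The remaining variables are independent of these four and have the same joint law as under $p^H$. All probabilities are positive.

Summing over $d$ and $s'$ gives
$$p(c_j=c,\ x_i=s)-p^H(c_j=c,\ x_i=s)=\mathbf 1\{s=y\}\cdot\begin{cases}w&c=e',\\-w/n^2&c\in B,\\0&\text{otherwise.}\end{cases}$$
These differences sum to zero over $c$. Thus $p$ has total mass one and $x_i$ is uniform, which settles queries of type 1. The differences vanish for $s\ne y$, and the symbols at other levels are independent of everything else. This settles type 2.

Given $x_i$ and $c_j\notin B\cup\{e'\}$, the variable $d$ is uniform. Given also $d\in I$, the coordinates of $x$ other than $x_i$ are independent and uniform. This settles types 3 and 4 and proves (i). The proof of (ii) is symmetric. ∎

**The random instance.** Let $\mathcal S$ list the *spliced* distributions of Lemma 6, one for each choice of its parameters. Then
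$$|\mathcal S|\le r^2\cdot R^{kM}\cdot kMR\cdot n^2\cdot(D+1)^{2q}\cdot2^M=\exp(O(n^2\log n)).$$
Set $N_0=k^2|\mathcal S|\beta$, so that $T\ge k^2|\mathcal S|$.

Draw the $p_v$ independently of each other and of $U$. With probability $1-1/k$, let $p_v=p^H$ for a uniform $H$. Otherwise, let $p_v$ be a uniform entry of $\mathcal S$. The family in the theorem consists of all resulting distributions $P$. From now on, probabilities include this choice. We discard the null set of seeds on which some sampler fails to halt on some member.

A *position* is a pair $(t,j)\in[T]\times[k]$. Sampler $i$ is *thorough* at $(t,j)$ if it opens all $n$ lanes at level $j$ at the history formed by the first $t-1$ blocks of $S_i$.

**Lemma 7.** *For $i\ne i'$, let $X_{ii'}$ be the number of positions at which neither sampler is thorough if $S_i=S_{i'}$, and zero otherwise. Then $\mathbb E[X_{ii'}]\le5T$.*

*Proof.* For a history $v$, let $\omega_v$ consist of $U$ and all $p_{v'}$ with $v'\ne v$. It is independent of $p_v$.

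*Step 1: few histories are fragile.* The outputs *split at* $v$ if $S_i$ and $S_{i'}$ both begin with $v$ and differ in the next block. Call $v$ *fragile* if, given $\omega_v$, some choice of $p_v\in\mathcal S$ makes them split at $v$. Then
$$\Pr[\text{split at }v]\ge\frac{\Pr[v\text{ is fragile}]}{k|\mathcal S|}.$$
The outputs split at no more than one history. Summing over $v$ gives
$$\mathbb E[\text{number of fragile histories}]\le k|\mathcal S|\le T/k.\tag{3}$$

*Step 2: without fragility, few heavy symbols can be found cheaply.* Fix $\omega_v$ such that $v$ is not fragile. Fix also $j$, $u$ and all entries of $H$ except $H_{ju}$. Write $H^\rho$ for the array with $H_{ju}=\rho$. Let $G$ be the set of $\rho\in[R]$ such that, when $p_v=p^{H^\rho}$, each of the two samplers

- outputs a string that begins with $v$ and has $c_j=(u,\rho)$ in the next block,
- makes at most $q$ queries at $v$, and
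- leaves some lane unopened at level $j$ at $v$.

We claim that $|G|\le2q+1$.

Take distinct $\rho,\rho'\in G$. Consider the run of sampler $i$ under $H^\rho$ and the run of sampler $i'$ under $H^{\rho'}$. Suppose that, in their queries at $v$, the first never mentions $c_j=(u,\rho')$ and the second never mentions $c_j=(u,\rho)$.

Let $y,y'$ be lanes that the respective runs leave unopened at level $j$ at $v$. Let $I,I'$ be the sets of values of $d$ that they mention at $v$. There are $M-1=2q+n^2$ symbols that are heavy at level $j$ under both arrays. The two runs mention at most $2q$ of them at this level at $v$, so we can choose a set $B$ of $n^2$ unmentioned ones.

Now let $p_v$ be the distribution from Lemma 6. By induction on the queries, both runs are reproduced exactly. Their outputs split at $v$, which contradicts the assumption that $v$ is not fragile.

Hence, for every ordered pair of distinct $\rho,\rho'\in G$, one of the two mentions occurs. Each of the $2|G|$ runs accounts for at most $q$ pairs. Thus $|G|(|G|-1)\le2q|G|$, which proves the claim.

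*Step 3: few histories are reached.* Call $v$ *reached* if sampler $i$ makes a query at $v$ or $S_i$ begins with $v$. This event is determined by $\omega_v$. Indeed, if the sampler makes no query at $v$ for one choice of $p_v$, then its run is the same for all choices. By (2),
$$\mathbb E[\text{number of reached histories}]\le Q_i+T\le(2q+1)T/k.\tag{4}$$

*Step 4: counting.* Consider a position $(t,j)$ counted by $X_{ii'}$. Let $v$ be the first $t-1$ blocks of the common output, and let $c_j$ be the symbol at level $j$ of its next block. At least one of five cases applies. We show that each contributes at most $T$ positions in expectation.

(a) *$p_v$ is spliced.* By exactness, the probability that $S_i$ begins with $v$, given $P$, depends only on the distributions at proper prefixes of $v$. So the distribution used for block $t$ of $S_i$ is spliced with probability $1/k$. There are $kT$ positions.

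(b) *$p_v$ is plain and $c_j$ is not heavy.* By exactness, this has probability at most $1/k$ at each position.

(c) *$v$ is fragile.* Each history accounts for at most $k$ positions, and (3) applies.

(d) *One of the two samplers makes more than $q$ queries at $v$.* The contribution is at most $k(Q_i+Q_{i'})/q\le T$, by (2).

(e) *None of the above holds.* Then $v$ is reached and not fragile, and $p_v=p^H$ for some $H$. Moreover, for some $u$, the entry $H_{ju}$ lies in the set $G$ of Step 2. That set depends only on $\omega_v$ and the other entries of $H$. Given $\omega_v$, this case therefore has probability at most $M(2q+1)/R=1/(2q+1)$ for each $j$. Summing over $j$ and using (4) bounds the contribution by $T$.

Adding the five contributions proves the lemma. ∎

**Completing the proof.** Group the samplers by their outputs, and let $s_1,s_2,\dots$ be the group sizes. The fraction of pairs that agree is
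$$F=\frac{\sum_g s_g(s_g-1)}{r(r-1)}\le\frac{\sum_g(s_g-1)}{r-1}.$$
Fix a position. If a group of size $s$ has $m$ members that are not thorough there, then $s-1\le(s-m)+\binom m2$. Hence $(r-1)F$ is at most the number of thorough samplers plus the number of agreeing pairs in which neither is thorough.

Being thorough takes $n$ queries, and different positions require different queries. Sampler $i$ is therefore thorough at no more than $Q_i/n$ positions in expectation. Summing over the $kT$ positions and applying Lemma 7 gives
$$kT(r-1)\,\mathbb E[F]\le\frac1n\sum_iQ_i+5T\binom r2 .$$
Since $N\le(k+3)nT$ and $\sum_iQ_i\le(r-1)N$,
$$\mathbb E[F]\le\Bigl(1+\frac3k\Bigr)\frac{\sum_iQ_i}{(r-1)N}+\frac{5r}{2k}\le\frac{\sum_iQ_i}{(r-1)N}+\frac{4r}{k}.$$
The left-hand side is the average of $\bar\alpha(P)$ over the random instance, and $4r/k\le\varepsilon$. Some $P$ therefore satisfies the bound of the theorem. ∎

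Exactness was used only in cases (a) and (b). If each output distribution is within total variation distance $\xi$ of $P$, these cases together contribute at most $\xi kT$ further positions per pair. This adds $r\xi/2$ to the bound, as stated in Section 5.
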